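# Number of Evaluations in Nonuniform Coverings for Integer and Partial-Integer Problems with Convex and Reverse Convex Constraints

Claude

*Autonomous unpublished manuscript*

In the method of nonuniform coverings [1], a record point is certified by covering the search domain with sets that contain no substantially better feasible point. Evtushenko and Posypkin [2] extended the method to partial-integer problems. Their test problem, taken from [3], has a linear objective, one convex constraint, and one reverse convex constraint. The iteration count fell sharply when all its variables were declared integer, and they suggested imposing integrality on purpose. Their complexity estimate does not reflect this effect.

This paper asks how many evaluations integrality saves in the worst case on problems of this kind. The dimension $n\ge2$ is fixed, and an evaluation returns function values and subgradients. Suppose that every variable takes $N+1$ integer values and that the objective and each of a fixed number $m\ge 2$ of constraints are convex or concave. We prove that the optimal number of evaluations for an exact solution has order

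$$N^{n(n-1)/(n+1)}.$$

The upper bound also allows smooth constraints whose zero sets have nonvanishing Gaussian curvature. For a linear objective and smooth, strongly convex or strongly concave constraints, we find the optimal order for every accuracy and every number of integer variables, up to a logarithm when exactly one variable is continuous. That single continuous variable can already force as many evaluations, in order, as there are integer assignments. Only evaluations are counted; the arithmetic work between them is not estimated.

For convex integer problems, $O(\log N)$ evaluations suffice [4]. The computational complexity of integer programming in reverse convex sets was studied in [5]. The exponent above comes from Andrews' bound on the number of vertices of a lattice polytope [6], which also holds for faces of all dimensions [7]. For a linear objective and convex or concave constraints, one can combine [4] and [7] to build the integer hulls facet by facet, which gives our upper bound with an extra factor $\log N$. We remove that factor and handle convex objectives by extending Andrews' theorem to points of small depth in an arbitrary set of lattice points.

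Scale the variables so that the search domain is $P=[0,1]^n$. For integers $N\ge1$ and $0\le p\le n$, set

$$Z_p=\{x\in P: Nx^j\in\mathbb Z,\ j=1,\dots,p\}.$$

The points of $Z_n$ are called grid points. Given $f,g^1,\dots,g^m:\mathbb R^n\to\mathbb R$, where $m\ge1$, consider the problem

$$f_*=\min_{x\in X}f(x),\qquad X=\{x\in Z_p:\phi(x)\le0\},\qquad \phi=\max_j g^j. \tag{1}$$

If $X$ is empty, then $f_*=+\infty$. An *evaluation* at $x\in P$ returns the value of each function and its gradient, or an arbitrary subgradient or supergradient if the function is convex or concave. Throughout,

$$\alpha=\frac{n-1}{n+1}.$$

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $n$ and, where it occurs, on the smoothness constant $L$.

We use three known results.

1. *Andrews' theorem* [6]. An $n$-dimensional polytope of volume $V$ with vertices in $\mathbb Z^n$ has at most $CV^\alpha$ vertices.

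2. *Flatness theorem* (see [8]). There is a constant $w=w(n)$ such that every convex body $K$ without integer points satisfies $\max_K\langle q,x\rangle-\min_K\langle q,x\rangle\le w$ for some $q\in\mathbb Z^n\setminus\{0\}$.

3. *Net theorem* [9]. For $0<\theta<1$, every finite set $U\subset\mathbb R^n$ has a subset, of size bounded in terms of $n$ and $\theta$, that meets every closed half-space containing more than $\theta|U|$ points of $U$.

A finite set $S\subset\mathbb Z^n$ is called *lattice convex* if $S=\mathbb Z^n\cap\operatorname{conv}S$. The same term is used for affine images of $\mathbb Z^n$, in particular for the grid. The *depth* $D(x,U)$ of a point $x$ in a finite set $U$ is the least number of points of $U$ in a closed half-space containing $x$. The points of $U$ of depth one are the vertices of $\operatorname{conv}U$.

**Theorem 1.** *Let $S$ be a lattice convex set of $M$ points, and let $U$ be an arbitrary subset of $S$. Then, for every $k>0$,*

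$$|\{x\in U: D(x,U)\le k\}|\le Ck^{1-\alpha}M^\alpha. \tag{2}$$

*In particular, a nonempty set $U$ contains a point whose depth in $U$ is at least $c\,(|U|/M^\alpha)^{(n+1)/2}$.*

For comparison, the Helly-type argument of [4] combined with Andrews' theorem gives a point of depth at least $c|U|/M^\alpha$. For $U=S$, estimate (2) is a discrete counterpart of the bound on the volume of the union of small caps of a convex body [10].

The following estimate is needed both for the proof and for the analysis of the algorithm.

**Lemma 1.** *Let $M\ge u_0>u_1>\cdots$ be nonnegative integers whose consecutive terms satisfy*

$$u_i\le C(u_i-u_{i+1})^{1-\alpha}M^\alpha. \tag{3}$$

*Then $u_i\le CMi^{-2/(n-1)}$ for $i\ge1$, and the sequence has at most $CM^\alpha$ terms.*

**Proof.** Put $\gamma=(n-1)/2$. Condition (3) means that $u_i-u_{i+1}\ge cu_i^{1+\gamma}M^{-\gamma}$. If $u_{i+1}>0$, the convexity of $u^{-\gamma}$ gives

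$$u_{i+1}^{-\gamma}\ge u_i^{-\gamma}+\gamma u_i^{-\gamma-1}(u_i-u_{i+1})\ge u_i^{-\gamma}+cM^{-\gamma}.$$

Summation yields the first assertion. Since $\gamma(1-\alpha)=\alpha$, we have $u_i\le M^\alpha$ after $CM^\alpha$ steps. Each later step decreases $u_i$ by at least one. ∎

**Proof of Theorem 1.** It suffices to consider integers $k$ with $1\le k\le M$. We proceed in three stages.

1. *Let $U=S$ and $k=1$.* We use induction on the dimension; on a line there are at most two vertices. Let $K=\operatorname{conv}S$.

Suppose that $\langle q,x\rangle$ varies by at most $2w$ on $K$ for some nonzero integer vector $q$. Then $S$ lies in at most $2w+1$ lattice hyperplanes. Its sections are lattice convex, and each vertex of $K$ is a vertex of the hull of its section. Since $(n-2)/n\le\alpha$, the induction hypothesis gives the result.

Otherwise, $K$ is $n$-dimensional, and every translate of $K/2$ contains an integer point by the flatness theorem. Hence the integer translates of $-K/2$ cover $\mathbb R^n$, and $-K/2$ contains a measurable fundamental domain $F$ of $\mathbb Z^n$. If $x\in K/2$ lies in $z+F$ with $z\in\mathbb Z^n$, then $z\in K/2+K/2=K$. Thus $K/2\subseteq S+F$, so $\operatorname{vol}K\le2^nM$, and Andrews' theorem applies.

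2. *Let $U=S$ and let $k$ be arbitrary.* We use the sampling argument of Clarkson and Shor [11], with a random sublattice in place of a random subset. Choose a prime $\ell$ with $2k\le\ell\le4k$. Take $a\in\{0,\dots,\ell-1\}^n$ and $b\in\{0,\dots,\ell-1\}$ uniformly and independently, and set

$$S'=\{x\in S:\langle a,x\rangle\equiv b\pmod \ell\}.$$

If $S'$ is nonempty, it is lattice convex in a translate of a sublattice of full rank. Moreover, $\mathbb E|S'|=M/\ell$. By stage 1 and Jensen's inequality, the expected number of vertices of $\operatorname{conv}S'$ is at most $C(M/\ell)^\alpha$.

Let $x\in S$ lie in a closed half-space $H$ with $|H\cap S|\le k$. No other point $y\in H\cap S$ is congruent to $x$ modulo $\ell$, since the segment $[x,y]$ would then contain $\ell+1$ points of $H\cap S$. Therefore, conditionally on $x\in S'$, each such $y$ belongs to $S'$ with probability $1/\ell$. With probability at least

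$$\frac1\ell\Bigl(1-\frac k\ell\Bigr)\ge\frac1{2\ell},$$

the point $x$ is the only point of $S'$ in $H$ and hence is a vertex. The number of such points $x$ is thus at most $2\ell C(M/\ell)^\alpha$, which proves (2) for $U=S$.

3. *Let $U$ be arbitrary.* Denote by $\mathcal H$ the family of closed half-spaces containing at most $k$ points of $U$. Starting from $S_0=S$, choose $H_i\in\mathcal H$ containing as many points of $S_i$ as possible, and put $S_{i+1}=S_i\setminus H_i$. Every $S_i$ is lattice convex. Let $u_i$ be the number of points of $S_i$ lying in the union of $\mathcal H$, and stop when $u_i=0$.

Each of these $u_i$ points has depth at most $|H_i\cap S_i|=u_i-u_{i+1}$ in $S_i$. Stage 2 therefore gives (3).

Every point counted in (2) lies in the union of $\mathcal H$, and the first $i$ selected half-spaces contain at most $ik$ points of $U$. By Lemma 1, the left-hand side of (2) is at most

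$$ik+CMi^{-2/(n-1)}$$

for every $i\ge1$, including the case when the process stops earlier. Taking $i=\lceil(M/k)^\alpha\rceil$ proves (2). The last assertion of the theorem follows by taking $k$ equal to the largest depth of a point of $U$. ∎

**Lemma 2.** *Every nonempty lattice convex set $T$ has a subset $Q(T)$ of at most $C$ points such that each of them has depth at least $c|T|$ in $T$ and $\operatorname{conv}Q(T)$ contains at least half of $T$.*

**Proof.** Choose $\theta\in(0,1)$ so that $C\theta^{1-\alpha}\le1/4$ for the constant in (2). Define

$$T_1=\{x\in T:D(x,T)>\theta|T|\},\qquad T_2=\{x\in T_1:D(x,T_1)>\theta|T|\}.$$

Two applications of Theorem 1 with $S=T$ give $|T_1|\ge3|T|/4$ and $|T_2|\ge|T|/2$. Let $Q(T)\subseteq T_1$ be the subset given by the net theorem for $T_1$ and $\theta$. It meets every closed half-space that contains a point of $T_2$. Hence $T_2\subseteq\operatorname{conv}Q(T)$. ∎

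Consider problem (1) with $p=n$. For a convex constraint $g$, put $B=\{x:g(x)\le0\}$. For a concave one, put $B=\{x:g(x)>0\}$. In both cases $B$ is convex.

An evaluation at $y\notin B$, with returned vector $s$, gives a set $H_y$ that contains $y$ and is disjoint from $B$. It is defined by $\langle s,x-y\rangle\ge0$ in the convex case and by $\langle s,x-y\rangle\le0$ in the concave case. This set is a closed half-space, or all of $\mathbb R^n$ if $s=0$. Evaluations at points of $B$ show that their convex hull lies in $B$. These half-spaces and hulls serve as the covering sets.

We also allow a third type of constraint. A function $g$ is called *curved* with constant $L\ge1$ if its gradient $g_x$ is $L$-Lipschitz on $\mathbb R^n$ and the following conditions hold for $x,y\in[-1,2]^n$:

$$\|g_x(x)\|\ge1/L\quad\text{if } |g(x)|\le1/L, \tag{4}$$

$$\sin\angle(g_x(x),g_x(y))\ge\|x-y\|/L\quad\text{if } g(x)=g(y)=0,\ \ \|x-y\|\le1/L. \tag{5}$$

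Condition (5) is a quantitative form of nonvanishing Gaussian curvature. It allows saddle surfaces.

For a smooth constraint, the covering is built from cubes by the following rule.

**SPLIT Rule.** Evaluate $g$ at the center $x_0$ of a cube with side $r$, and set

$$\lambda(x)=g(x_0)+\langle g_x(x_0),x-x_0\rangle,\qquad \eta=Lnr^2/8.$$

On this cube, $\lambda-\eta$ is a minorant of $g$ and $\lambda+\eta$ is a majorant. If $|\lambda|>\eta$ throughout the cube, the sign of $g$ on it is known. Otherwise, call the cube *undecided* and, unless the prescribed final side has been reached, halve all its edges and apply the rule to the resulting cubes.

Note that every undecided cube contains a point at which $|g|\le2\eta$.

**Algorithm CAPS**

*Input parameters:*

- $N$ is the grid parameter;
- the type of $f$ (convex or concave) and of each $g^j$ (convex, concave, or curved);
- $L$ is the constant for the curved constraints, if there are any.

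*Output parameters:*

- $x_r$ is a record point, unless $X$ is reported to be empty.

*Internal variables:*

- $S$ is the set of grid points not yet cut off;
- $E$ is the set of evaluated points lying in $B$;
- $U$ is the set of uncovered grid points.

**Step 1.** For each convex or concave constraint, set $S=Z_n$ and $E=\emptyset$. Repeat Steps 2 and 3 while $U=S\setminus\operatorname{conv}E$ is nonempty.

**Step 2.** Among the closed half-spaces $H$ disjoint from $\operatorname{conv}E$, choose one for which $T=H\cap S$ is largest.

**Step 3.** Evaluate the constraint at each $y\in Q(T)$. If $y\in B$, add $y$ to $E$. Otherwise, replace $S$ by $S\setminus H_y$.

**Step 4.** For each curved constraint, apply the SPLIT rule to $P$. The final side is the largest number $r=2^{-i}$ not exceeding $\min\{1/(nL^2),N^{-n/(n+1)}\}$. In every undecided cube of this side, evaluate the constraint at all grid points where $|\lambda|\le\eta$.

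**Step 5.** Form the set $X$. If it is empty, report this and stop.

**Step 6.** If $f$ is concave, evaluate it at the vertices of $\operatorname{conv}X$. If $f$ is convex, set $U=X$ and repeat the following until $U$ is empty: evaluate $f$ and a subgradient $s$ at a point $y\in U$ of largest depth in $U$, and delete from $U$ all $x$ with $\langle s,x-y\rangle\ge0$. Return the best point $x_r$ evaluated at this step.

**Theorem 2.** *Let $p=n$, let $f$ be convex or concave, and let each $g^j$ be convex, concave, or curved, with the types and the constant $L$ known. Then the algorithm CAPS finds an exact solution of problem* (1)*, or establishes that $X$ is empty, after at most*

$$CmN^{n(n-1)/(n+1)} \tag{6}$$

*evaluations. If there are no curved constraints, all evaluations are made at grid points and $C$ depends only on $n$.*

**Proof.** Put $M=(N+1)^n$. We bound the cost of each constraint and of the objective by $CM^\alpha$.

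1. *A convex or concave constraint.* The sets $S$ and $T$ are lattice convex, and $T\subseteq U$. Every point of $U$ lies in a closed half-space disjoint from $\operatorname{conv}E$, so its depth in $S$ is at most $|T|$. Theorem 1 gives

$$|U|\le C|T|^{1-\alpha}M^\alpha.$$

If some $y\in Q(T)$ lies outside $B$, then $H_y$ removes at least $c|T|$ points from $U$ by Lemma 2. Otherwise, the new hull of $E$ contains at least half of $T$. In either case, the successive values of $|U|$ satisfy (3). By Lemma 1 there are at most $CM^\alpha$ iterations, each using at most $C$ evaluations.

At all times, $Z_n\cap\operatorname{conv}E\subseteq Z_n\cap B\subseteq S$. On termination, therefore, $S=Z_n\cap B$.

2. *A curved constraint.* Step 4 determines at every grid point whether the constraint holds. Listing the lattice points near a surface by local linearization is a familiar device [12], and the count below follows the classical Fourier method [13].

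There are at most $C$ cubes with side greater than $1/(nL^2)$. Let $\Pi$ be an undecided cube with side $r\le1/(nL^2)$, and take $x\in\Pi$ with $|g(x)|\le2\eta$. By (4), the derivative of $g$ in the direction of $g_x(x)$ is at least $1/(2L)$ within distance $1/(2L^2)$ of $x$. Hence $g$ has a zero $y_\Pi$ within distance $4L\eta\le r/2$ of $x$. Let $\nu_\Pi$ be the unit normal at $y_\Pi$.

Consider the ball of radius $1/(4L^2)$ about any zero $y\in[-1,2]^n$ with unit normal $\nu$. In this ball, the gradient differs from $g_x(y)$ by at most $\|g_x(y)\|/4$. Any two zeros $z,z'$ in the ball therefore satisfy $|\langle\nu,z-z'\rangle|\le\|z-z'\|/4$, so the zero set there lies on a Lipschitz graph. It follows that any ball of radius $s$ contains $y_\Pi$ for at most $C(1+s/r)^{n-1}$ cubes $\Pi$ of side $r$.

In particular, there are at most $Cr^{1-n}$ undecided cubes of side $r$. Summing over the levels shows that the SPLIT rule uses at most $CN^{n\alpha}$ evaluations.

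Now let $r$ be the final side. Divide $[-1,2]^n$ into at most $C$ parts of diameter at most $1/L$, and fix $q\ne0$. By (5), the points $y_\Pi$ in one part for which $\sin\angle(\nu_\Pi,q)\le s$ have mutual distances at most $2Ls$. Consequently,

$$|\{\Pi:\sin\angle(\nu_\Pi,q)\le s\}|\le C(1+s/r)^{n-1}. \tag{7}$$

A grid point $z$ evaluated in $\Pi$ satisfies $|g(z)|\le2\eta$. Taylor's formula at $y_\Pi$ and (4) give

$$\|z-y_\Pi\|\le Cr,\qquad |\langle\nu_\Pi,z-y_\Pi\rangle|\le Cr^2.$$

Write $v_\perp$ for the component of $v$ orthogonal to $\nu_\Pi$, and define

$$\psi_\Pi(v)=\exp\bigl(-\pi\|v_\perp\|^2/r^2-\pi\langle\nu_\Pi,v\rangle^2/r^4\bigr).$$

Then $\psi_\Pi(z-y_\Pi)\ge c$ at every such grid point. The Poisson summation formula yields

$$\sum_{z\in N^{-1}\mathbb Z^n}\psi_\Pi(z-y_\Pi)\le N^nr^{n+1}\sum_{q\in\mathbb Z^n}\exp\bigl(-\pi N^2(r^2\|q_\perp\|^2+r^4\langle\nu_\Pi,q\rangle^2)\bigr). \tag{8}$$

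Here $N^nr^{n+1}\le1$. Put $R=1/(Nr^2)$, so that $1\le R\le CN^\alpha$. Since $r\le1$, the term of the last sum with index $q\ne0$ is at most

$$\exp\Bigl(-\frac{\pi\|q\|^2}{2R^2}\Bigr)\exp\Bigl(-\frac\pi2\bigl(Nr\|q\|\sin\angle(\nu_\Pi,q)\bigr)^2\Bigr).$$

Group the cubes by the integer part of $Nr\|q\|\sin\angle(\nu_\Pi,q)$. By (7), the sum of the second factor over all $\Pi$ is at most $C(1+R/\|q\|)^{n-1}$. Summing (8) over $\Pi$, we bound the number of evaluated grid points by

$$Cr^{1-n}+C\sum_{q\ne0}\Bigl(1+\frac R{\|q\|}\Bigr)^{n-1}e^{-\pi\|q\|^2/(2R^2)}\le C(r^{1-n}+R^n)\le CN^{n\alpha}.$$

3. *The objective.* At Step 5, the set $X$ is known exactly. A concave function attains its minimum over $X$ at a vertex of $\operatorname{conv}X$, and (2) with $k=1$ bounds the number of vertices.

If $f$ is convex, every deleted point $x$ satisfies $f(x)\ge f(y)$ for a feasible evaluated point $y$. The record is therefore optimal. Let $k$ be the depth of $y$ in the current set $U$. The iteration deletes at least $k$ points, and $|U|\le Ck^{1-\alpha}M^\alpha$ by Theorem 1, which does not require $U$ to be lattice convex. Lemma 1 completes the proof. ∎

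Step 6 uses no property of $X$. Thus, a convex function can be minimized exactly over *any* given subset of the grid with $O(N^{n\alpha})$ evaluations, all made in that subset.

We next show that the order in $N$ in (6) cannot be improved, and we treat continuous variables and a positive tolerance. Fix $m\ge2$ and $L\ge3$. Let $\mathcal C$ be the class of problems (1) in which $f$ is linear, each $g^j$ is twice continuously differentiable, and the Hessian spectrum of $g^j$ or of $-g^j$ lies in $[1/L,L]$ everywhere. The signs and $L$ are known.

Following [2] with $\epsilon=\delta$, solving a problem with accuracy $\delta$ means either reporting correctly that $X$ is empty or finding a point

$$x_r\in Z_p,\qquad \phi(x_r)\le\delta,\qquad f(x_r)\le f_*+\delta.$$

For $0<\delta\le1$, define

$$\tau=\begin{cases}\min\{\delta^{-(n-1)/2},\ N^{n(n-1)/(n+1)}\}, & p=n,\\[2pt] \delta^{-(n-p-1)/2}\,\min\{\delta^{-1/2},N\}^{p}, & p<n.\end{cases} \tag{9}$$

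For $p=n$ we also allow $\delta=0$, with $\tau=N^{n(n-1)/(n+1)}$.

**Theorem 3.** *The following estimates hold for the class $\mathcal C$.*

1. *A deterministic algorithm solves every problem with accuracy $\delta$ in at most $Cm\tau$ evaluations if $p\ne n-1$, and in at most $Cm\tau\log(2/\delta)$ evaluations if $p=n-1$.*

2. *Any randomized algorithm that solves every problem with accuracy $\delta$ with probability at least $2/3$ makes at least $c\tau$ evaluations in expectation on some problem. This remains true if an evaluation returns all existing derivatives.*

**Proof.** 1. Let $\delta>0$. Apply the SPLIT rule to a constraint $g$ on a $d$-dimensional cube, which is either $P$ or a section of $P$ obtained by fixing the integer variables. Stop at the first side for which $2\eta\le\delta$.

To count the undecided cubes, we may assume that $g$ is strongly convex, since the rule is symmetric in $\pm g$. An undecided cube contains a point $x$ with $|g(x)|\le2\eta$. For some unit vector $e$ parallel to the section,

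$$g(x+te)\ge g(x)+t^2/(2L),\qquad t\ge0.$$

Thus $x$ lies within distance $Cr$ of the boundary of the convex set $\{g\le2\eta\}$, taken in the plane of the section. In a region of bounded diameter, the boundary of a convex set meets $O(r^{1-d})$ cubes of a grid of side $r$. The total number of evaluations is therefore $O(\delta^{-(d-1)/2})$ for $d\ge2$ and $O(\log(2/\delta))$ for $d=1$.

Let $Y$ be the union of the cubes on which $g$ was found to be negative and the parts $\{\lambda\le\eta\}$ of the final undecided cubes. This is a known compact set, and within the section

$$\{g\le0\}\subseteq Y\subseteq\{g\le\delta\}.$$

Construct such a set for every constraint, either on all of $P$ or, if $p<n$, on each of the $(N+1)^p$ sections. The linear function $f$ is known after one evaluation. Minimize it over the intersection of these sets with $Z_p$. A minimizer is a solution with accuracy $\delta$, and an empty intersection implies that $X$ is empty.

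For $p<n$, choosing the variant with the smaller bound proves assertion 1. For $p=n$, choose between the first variant and the algorithm CAPS, which also covers $\delta=0$.

2. Let $h(x)=\|x\|^2-1/4$. We first find $\rho>0$ with $\rho^2\ge\delta$ and a nonempty collection of at least $c\tau$ points $z_i\in Z_p$ such that

$$|h(z_i)|\le16n\rho^2,\qquad \|z_i-z_j\|\ge\rho\quad(i\ne j). \tag{10}$$

If $p<n$, put $\rho=\sqrt\delta$. Choose the first $n-1$ coordinates in $[0,1/(2\sqrt n)]$, taking multiples of $\lceil\rho N\rceil/N$ for the integer variables and multiples of $\rho$ for the others. Determine $x^n\ge0$ from $h(x)=0$. This gives the required points.

If $p=n$, put $\rho=\max\{\sqrt\delta,\ C_0N^{-n/(n+1)}\}$, where $C_0=C_0(n)$ is chosen below. If $\rho>1/(8\sqrt n)$, then $\tau\le C$, and the single point $0$ suffices.

Otherwise, we apply the flatness theorem near the sphere, as is done for caps of a ball in [7]. Let $\Omega$ be the set of unit vectors all of whose coordinates are at least $1/(2\sqrt n)$. For $\nu\in\Omega$, the cylinder

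$$K_\nu=\{(1/2+t)\nu+v:\ |t|\le\rho^2,\ v\perp\nu,\ \|v\|\le\rho\}$$

lies in $P$, and $|h|\le3\rho^2$ on it. If it contains no grid point, the flatness theorem gives a nonzero integer vector $q$ with

$$2N\bigl(\rho\|q\|\sin\angle(\nu,q)+\rho^2|\langle q,\nu\rangle|\bigr)\le w.$$

Hence $\|q\|\le w/(N\rho^2)$ and $\sin\angle(\nu,q)\le w/(N\rho\|q\|)$. The spherical measure of all such $\nu$ is at most

$$C\sum_{0<\|q\|\le w/(N\rho^2)}(N\rho\|q\|)^{1-n}\le\frac{C}{N^n\rho^{n+1}}.$$

For sufficiently large $C_0$, this is at most half the measure of $\Omega$. The remaining directions contain at least $c\rho^{1-n}\ge c\tau$ vectors with mutual distances at least $10\rho$. Taking one grid point in each corresponding cylinder gives (10).

We now use the standard argument of a hidden perturbation [14]. Fix an infinitely differentiable function $\beta$, supported in the open unit ball, with $\beta(0)=1$. Set

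$$b_i(x)=(16n+2)\rho^2\,\beta\Bigl(\frac{x-z_i}{A\rho}\Bigr),$$

where $A=A(n)$ is so large that the Hessian of $b_i$ has norm at most one. By (10), we can retain a fixed fraction of the points $z_i$ so that the balls of radius $A\rho$ about them are disjoint. Consider the problem

$$f(x)=x^1,\qquad g^1=h+2\rho^2,\qquad g^2=-h+2\rho^2, \tag{11}$$

with a constraint repeated if $m>2$. Its $i$th perturbation is obtained by subtracting $b_i$ from every constraint. All these problems belong to $\mathcal C$, since the Hessian spectra lie in $[1,3]$ or $[-3,-1]$.

In (11) we have $\phi\ge2\rho^2>\delta$, so the only correct answer is that $X$ is empty. For the $i$th perturbation this answer is wrong, because $z_i$ is feasible. With the same random choices, the runs on these two problems coincide until an evaluation is made in the $i$th ball. The run on (11) must therefore enter that ball with probability at least $2/3-1/3=1/3$. Summing over the disjoint balls proves assertion 2. ∎

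The shape of the covering sets matters in Theorem 2. Take (11) with $p=n$, $\delta=0$, and $N$ large, so that $\rho^2\le C/N$. Suppose that the grid is covered by axis-parallel parallelepipeds, each discarded because a single constraint is violated at all its grid points. Then at least $cN^{n-1}$ parallelepipeds are needed.

To see this, put $a=1/(4\sqrt n)$. Over each grid point of $[a/2,a]^{n-1}$, mark the highest grid point with $g^1\le0$. There are at least $cN^{n-1}$ marked points. Their coordinates are at least $a/2$, and $h\ge-C/N$ at each of them. A parallelepiped containing marked points $z$ and $z'$ must be discarded by $g^2$. It contains their coordinatewise maximum $v$, so

$$a\|v-z\|_1\le h(v)-h(z)\le C/N,$$

and the same holds for $z'$. Each parallelepiped thus contains at most $C$ marked points.

Finally, consider the example of [2, 3]. It has $n=3$, a linear objective, one strongly convex constraint, and one strongly concave constraint, so after scaling it belongs to $\mathcal C$ for a suitable $L$. The table gives the orders from Theorem 3. They describe the worst case over the class and do not predict the iteration counts for that particular problem.

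**Optimal number of evaluations for the class $\mathcal C$ with $n=3$, $m=2$, and $0<\delta\le N^{-2}$**

| Integer variables | Order |
|---|---|
| 0 | $\delta^{-1}$ |
| 1 | $N\delta^{-1/2}$ |
| 2 | $N^2$, up to a factor $\log(2/\delta)$ |
| 3 | $N^{3/2}$, also for $\delta=0$ |

Formula (9) shows when deliberately imposed integrality reduces the worst-case order on $\mathcal C$. If at least one variable remains continuous, there is no reduction until $\delta$ falls below order $N^{-2}$. If all variables are integer, the order stops growing at the coarser accuracy $\delta\asymp N^{-2n/(n+1)}$, and an exact solution then costs only a constant factor more.
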